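# A Short Proof of Best-of-Both-Worlds for Heavy-Tailed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Best-of-Both-Worlds (BoBW) guarantees of Chen, Liu, Huang, Du and Huang (2026) for episodic Markov decision processes whose losses have only a bounded $\alpha$-th moment (HTMDPs). Their algorithms `HT-FTRL-OM` (known transition) and `HT-FTRL-UOB` (unknown transition) have regret $\widetilde{\mathcal O}(T^{1/\alpha})$ against an adversary. In self-bounding environments the regret is $\mathcal O(\log T)$ and $\mathcal O(\log^2T)$, respectively. We give a short, self-contained proof of both theorems, for the same algorithms and parameters, with no loss in the dependence on the horizon or the numbers of states and actions. A deterministic inequality on the occupancy polytope replaces the analysis of shifted losses. One identity and one Hellinger estimate replace the self-bounding analysis of transition errors. The only concentration result we import is the Chernoff bound.

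## 1 Introduction

A learner in a Markov decision process may face losses of infinite variance, and may not know whether they are stochastic or adversarial. A *Best-of-Both-Worlds* algorithm (Bubeck and Slivkins, 2012) performs well in either environment without being told which one it faces. Chen et al. (2026) obtained the first such guarantees for HTMDPs, by running Follow-the-Regularized-Leader (FTRL) over occupancy measures.

**Challenges.** To obtain logarithmic regret, every error must be charged to actions on which the learner departs from the benchmark policy. This makes the existing proof long in three places.

*i)* Stability is analyzed through the advantage function of the random loss estimator. This function mixes importance weights from all later layers, so its range and its variance each need a separate multi-layer calculation.

*ii)* With unknown transitions, the regret is split into four terms, two of which are regrouped into four more. These are bounded using the residual occupancy expansion and three self-bounding lemmas of Jin et al. (2021).

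*iii)* The estimator must also be controlled when the confidence set fails.

This raises the question:

> ***Can the same guarantees be proved directly, without this machinery?***

**Our Contributions.** We show that they can.

- The difference of two occupancy measures is controlled by its coordinates off the benchmark policy (Lemma 4.3). This lets us bound stability using the original estimator, one coordinate at a time, and proves the known-transition guarantee (Theorem 4.1).
- With unknown transitions, one identity collects all estimator biases into a nonnegative vector. A single Hellinger estimate (Lemma 5.4) then bounds every transition error. Epochs with a failed confidence set are simply charged the maximum regret.
- The result is one inequality in terms of visit counts (Theorem 5.2), which implies both regimes. Its self-bounding consequence needs only two of the eight terms in the original formal statement. The argument also avoids an intermediate estimate of the original proof that fails as written (Remark 5.6).

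## 2 Related Works

**Heavy-Tailed Online Learning.** Heavy tails were studied in bandits by Bubeck et al. (2013) and in MDPs by Zhuang and Sui (2021). Huang et al. (2022) combined Tsallis entropy with skipping of large losses, and Zhao et al. (2025) offset the resulting bias with a bonus. Both algorithms below are due to Chen et al. (2026). We follow their treatment of the penalty and the skipping bias, and their telescoping of the transition bonus.

We know of no other proof of their theorems. The closest later work is Zhao et al. (2026), who analyze a different, policy-optimization algorithm. It has sharper heavy-tail terms and does not need Assumption 5.1, and we do not recover these improvements. It uses a centered advantage estimator, state-dependent learning rates and three bonuses, two of them defined by Bellman recursions. Their analysis also passes through fractional powers of visit counts.

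**BoBW MDPs.** Jin and Luo (2020) brought the self-bounding technique (Zimmert and Seldin, 2021) to MDPs. Jin et al. (2021) introduced loss shifting for MDPs and handled unknown transitions, using the upper occupancy bounds of Jin et al. (2020). We borrow their idea, inspired by Simchowitz and Jamieson (2019), of retaining the amount by which the benchmark is underestimated. Ito et al. (2025) avoid loss shifting by building an advantage estimator into the algorithm, whereas we leave the estimator unchanged. On the simplex, stability bounds in which the largest coordinate is capped are known (Ito et al., 2024; Zhao et al., 2026). Lemma 4.4 is an analogue for occupancy polytopes.

**Hellinger Distance in RL.** Change of measure in Hellinger distance is standard in model-based learning (Foster et al., 2021; Levy et al., 2022). Zhang (2026) bounds the Hellinger diameter of transition confidence sets for adversarial MDPs. Lemma 5.4 is an estimate of this known kind. Our contribution is to use it to obtain Lemma 5.5.

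## 3 Preliminaries

**Notations.** Put $p=1/\alpha\in[1/2,1)$ and $L=1+\log T$. The symbols $\mathcal O$ and $\lesssim$ hide constants depending only on $\alpha$. We write $\mathbb E_t$ for expectation given the history before episode $t$. For $v\in\mathbb R_{\ge0}^n$ let $\Phi(v)=\sum_iv_i^p$. We often use
$$\|v\|_1^p\le\Phi(v)\le n^{1-p}\|v\|_1^p.\tag{1}$$

### 3.1 Episodic MDPs with Heavy-Tailed Losses

There are $A$ actions and $S$ states. The states form nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, so $H\le S$. The kernel $P$ moves from each layer to the next and ends at a terminal state. We write $e=(s,a)$ for a state-action pair.

In episode $t\le T$, the environment chooses loss distributions $\nu_{t,e}$ with means $\mu_{t,e}$ and $\mathbb E_{\nu_{t,e}}|\ell|^\alpha\le\sigma^\alpha$, where $\alpha\in(1,2]$. The learner runs a policy $\pi_t$ and observes a fresh draw $\ell_{t,e}\sim\nu_{t,e}$ at each pair it visits.

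**Occupancy Measure.** Let $\rho^{P',\pi}_e$ be the probability of visiting $e$ under kernel $P'$ and policy $\pi$. As $\pi$ varies, these vectors form a polytope $\mathcal Q(P')$. For a function $V$ on states that vanishes at the terminal state, set $(P'V-V)(s,a)=\sum_{s'}P'(s'|s,a)V(s')-V(s)$. Telescoping along a trajectory gives
$$\langle x,P'V-V\rangle=-V(s_1)\qquad\text{for all }x\in\mathcal Q(P').\tag{2}$$
This is the identity behind the performance difference lemma (Kakade and Langford, 2002).

**Regret Metric.** Fix any deterministic benchmark $\mathring\pi$ and put $q_t=\rho^{P,\pi_t}$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_t\langle q_t-\rho^{P,\mathring\pi},\mu_t\rangle .$$
Let $\mathcal D=\{(s,a):a\ne\mathring\pi(s)\}$ be the set of *deviations*. For $f\in\mathcal D$, let $N_f=\mathbb E\sum_tq_{t,f}$ be the expected number of visits to $f$.

### 3.2 Adversarial and Self-Bounding Regimes

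In the adversarial regime, $\nu_t$ may depend arbitrarily on earlier episodes.

**Definition 3.1 (Self-Bounding Constraint).** The environment is $(\mathring\pi,\Delta,C_{\rm sb})$-self-bounding if $\mathrm{Reg}_T\ge\sum_{f\in\mathcal D}\Delta_fN_f-C_{\rm sb}$, where $\Delta_f\ge0$ and $C_{\rm sb}\ge0$. Write $\omega=\sum_{f\in\mathcal D}\Delta_f^{-1/(\alpha-1)}$.

**Lemma 3.2 (From Counts to Gaps).** Suppose that $\mathrm{Reg}_T\le\Gamma\sum_{f\in\mathcal D}N_f^p+U$ with $\Gamma,U\ge0$. Under Definition 3.1,
$$\mathrm{Reg}_T\lesssim W+C_{\rm sb}^pW^{1-p}+U,\qquad W=\Gamma^{\frac{\alpha}{\alpha-1}}\omega .$$

*Proof.* We may assume $\mathrm{Reg}_T\ge0$. By the Hölder and Young inequalities,
$$\Gamma\sum_fN_f^p\le(\mathrm{Reg}_T+C_{\rm sb})^pW^{1-p}\le p\,\mathrm{Reg}_T+(1-p)W+C_{\rm sb}^pW^{1-p}.$$
Substitute this into the hypothesis and rearrange. ∎

## 4 HTMDPs with Known Transition

### 4.1 Algorithm and Results with Known Transition

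With $R=1+HSA+HSA^{2-p}$, the parameters of Chen et al. (2026) are
$$C=\Big(\frac{\alpha-1}{R}\Big)^p,\qquad\beta=\frac{(\alpha-1)^{2-p}}{4\alpha^3R^{1-p}}.$$
Put $\gamma=C^{1-\alpha}$ and $\kappa=p(1-p)/2$. Then $2\beta\gamma=p\kappa$ and $C=(\alpha-1)\gamma/R$. Our proofs use only the consequences
$$2\beta\gamma\le\kappa\le\tfrac18,\qquad HSA\cdot C\le\gamma,\qquad\beta^{-1}\lesssim(HSA^{2-p})^{1-p}.\tag{3}$$

**Algorithm 1 (`HT-FTRL-OM`).** For $k=1,\dots,T$:

1. With $\eta_k=\beta/(\sigma k^p)$, let $x_k$ minimize $\langle x,\sum_{j<k}\hat\ell_j\rangle-\Phi(x)/\eta_k$ over $\mathcal Q(P)$.
2. Run the policy $\pi_k(a|s)\propto x_k(s,a)$.
3. Set $\tau_{k,e}=C\sigma(kx_{k,e})^p$ and $b_{k,e}=\gamma\sigma(kx_{k,e})^{p-1}$.
4. Set $\hat\ell_k=g_k-b_k$, where $g_{k,e}=\ell_{k,e}\,\mathbb 1[e\text{ visited},\ |\ell_{k,e}|\le\tau_{k,e}]\,/\,x_{k,e}$.

Coordinates that vanish on the whole polytope are omitted from the update, and the policy is arbitrary at their states. The other coordinates of $x_k$ are positive, because $v^p$ has infinite slope at $0$. By induction and compactness, for fixed $T$ they are bounded away from zero, so all expectations below exist.

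Define
$$M=\frac2\beta\big(1+H^pS^{1-p}\big),\qquad J=\gamma H^p(SA)^{1-p}\sum_{k=1}^Tk^{p-2}.$$
By (3),
$$M\lesssim H(S^2A^{2-p})^{1-p},\qquad J\lesssim H(S^2A^{3-p})^{1-p}\le HSA^{2-p}.\tag{4}$$

**Theorem 4.1 (BoBW Guarantee, Known Transition).** `HT-FTRL-OM` satisfies both of the following.

**1. Adversarial Regime:** $\mathrm{Reg}_T\le\alpha MH^p(SA)^{1-p}\sigma T^p+\sigma J$.

**2. Self-Bounding Regime:** $\mathrm{Reg}_T\lesssim W+C_{\rm sb}^pW^{1-p}+\sigma J$, where $W=(\sigma M)^{\frac\alpha{\alpha-1}}\omega L$.

*Remark 4.2 (Comparison).* This implies Theorem 4.1 of Chen et al. (2026) and its formal version, Theorem B.1. Our $M$ is one of the three summands of their $M$. Also $J\le\gamma SA^{1-p}L$, while their additive term equals $2p\gamma SA^{1-p}\sigma L$.

### 4.2 Core Technical Insights

Dividing the losses and $\sigma$ by a common factor changes neither algorithm's iterates. **We take $\sigma=1$ in all lemmas and proofs.**

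Fix any kernel $P'$ and let $x^\circ=\rho^{P',\mathring\pi}$. To each $x\in\mathcal Q(P')$ we attach its deviation mass, its capped coordinates and its excess over the benchmark:
$$m=\sum_{f\in\mathcal D}x_f,\qquad\bar x_e=\min\{x_e,m\},\qquad z=(x-x^\circ)_+ .$$

**Deviations Control Every Coordinate.** The following is the only property of the polytope that we need beyond convexity.

**Lemma 4.3.** For $x,y\in\mathcal Q(P')$ and any set $\mathcal U$ of pairs in one layer,
$$\Big|\sum_{e\in\mathcal U}(x_e-y_e)\Big|\le\sum_{f\in\mathcal D}|x_f-y_f|.$$
In particular, $\|z\|_1\le Hm$.

The case $y=x^\circ$ is essentially the mass propagation lemma of Chen et al. (2026). Allowing an *arbitrary* $y$ lets it control stability as well. To change any coordinate one must change the deviations, and the regularizer makes this expensive when $m$ is small. Precisely, let $D_\Phi(y,x)=\sum_ed(y_e,x_e)$ be the Bregman divergence of $-\Phi$, where $d(y,x)=x^p+px^{p-1}(y-x)-y^p$.

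**Lemma 4.4 (Capped Stability).** Let $x,y\in\mathcal Q(P')$ with $x>0$. If $0\le\theta\le\kappa x_e^{p-1}$, then
$$\theta|x_e-y_e|\le D_\Phi(y,x)+\theta^2\bar x_e^{\,2-p}/\kappa .$$

**One FTRL Bound for Both Algorithms.** The next lemma contains all of our FTRL analysis.

**Lemma 4.5.** Run Steps 1 and 3 of Algorithm 1 on $\mathcal Q(P')$ with losses $\hat\ell_k=g_k-b_k-c$. Assume that $c\ge0$ is a fixed vector, that $g_k$ has at most $H$ nonzero entries, and that $|g_{k,e}|\le\tau_{k,e}/x_{k,e}$. Put
$$\xi_k=\frac{k^{p-1}}\beta\Phi(z_k)+\frac H{\gamma k^p}\sum_eg_{k,e}^2\,\bar x_{k,e}^{\,2-p}.$$

(a) For every such sequence and every $K\le T$,
$$\sum_{k\le K}\langle x_k-x^\circ,\hat\ell_k\rangle\le\sum_{k\le K}\xi_k+J+H\|c\|_\infty .$$

(b) If $\mathbb E_kg_{k,e}^2\le\tau_{k,e}^{2-\alpha}/x_{k,e}$ for all $e$, then
$$\mathbb E_k\xi_k+2\langle z_k,b_k\rangle\le Mk^{p-1}\sum_{f\in\mathcal D}x_{k,f}^p .$$

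Appendix A proves these lemmas and Theorem 4.1.

## 5 HTMDPs with Unknown Transitions

In this section only, we impose the same sign condition as Chen et al. (2026).

**Assumption 5.1 (Truncative Nonnegativity).** $\mathbb E_{\nu_{t,e}}\big[\ell\,\mathbb 1[|\ell|\le\tau]\big]\ge0$ for all $t$, $e$ and $\tau>0$.

### 5.1 Algorithm for the Unknown Transition Case

**Algorithm 2 (`HT-FTRL-UOB`, with $\delta=T^{-3}$).** Put $\iota=HSAT/\delta$. The algorithm proceeds in epochs.

1. At the start of an epoch, let $n_e$ be the number of past visits to $e$, and let $\hat P$ be the empirical kernel. With $\lambda_e=\log\iota/\max\{1,n_e\}$, set
$$B(e,s')=\min\Big\{1,\ 2\sqrt{\hat P(s'|e)\lambda_e}+\tfrac{14}3\lambda_e\Big\},\qquad B_e=\min\Big\{1,\sum_{s'}B(e,s')\Big\}.$$
Let $\mathcal P$ be the set of kernels within $B(e,s')$ of $\hat P$ in every entry.
2. Restart Algorithm 1 on $\mathcal Q(\hat P)$ from $k=1$, with two changes. In episode $t$, the denominator of $g_{t,e}$ is $u_{t,e}=\max_{P'\in\mathcal P}\rho_e^{P',\pi_t}$, and the loss is $\hat\ell_t=g_t-b_t-H\sigma B$.
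3. End the epoch after an episode in which the count of some pair $e$ reaches $\max\{1,2n_e\}$.

If $n_e=0$, we read $\hat P(\cdot|e)$ as an arbitrary distribution on the next layer, as in Jin et al. (2021), so that $\hat P$ is a kernel.

### 5.2 Main Result

**Theorem 5.2 (BoBW Guarantee, Unknown Transition).** Let $Z=H^2S^3A^{3-p}L^2$. Under Assumption 5.1, `HT-FTRL-UOB` satisfies
$$\mathrm{Reg}_T\lesssim\sigma H^pZ^{1-p}\sum_{f\in\mathcal D}N_f^p.\tag{5}$$
Consequently, both of the following hold.

**1. Adversarial Regime:** $\mathrm{Reg}_T\lesssim H^2(S^4A^{4-p}L^2)^{1-p}\sigma T^p$.

**2. Self-Bounding Regime:** $\mathrm{Reg}_T\lesssim W+C_{\rm sb}^pW^{1-p}$, where $W=H^{\frac{2\alpha-1}{\alpha-1}}S^3A^{3-p}\sigma^{\frac\alpha{\alpha-1}}\omega L^2$.

*Remark 5.3 (Comparison).* This implies Theorem 5.2 of Chen et al. (2026) and its formal version, Theorem C.1. Since $H\le S$ and $p\ge1/2$, Part 1 is within their first adversarial term, $\widetilde{\mathcal O}(H^{1+p}S^{4-3p}A^{(2-p)^2}\sigma T^p)$. The two terms in Part 2 are the fifth and eighth terms of their self-bounding bound.

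**Technical Innovations.** Call an epoch and its episodes *good* if $P\in\mathcal P$. Fix an episode, drop the index $t$, and define $x^\circ,m,z$ using the kernel $\hat P$. We measure all transition uncertainty by the single number
$$\varepsilon=64S\sum_eq_e\lambda_e .$$

**Lemma 5.4 (Hellinger Bound).** In a good episode, for every $P'\in\mathcal P$ and every layer $h$,
$$\sum_{e\in\mathcal S_h\times\mathcal A}\Big(\sqrt{\rho_e^{P',\pi}}-\sqrt{q_e}\Big)^2\le\varepsilon,$$
where $\mathcal A$ is the action set.

Let $V$ be the value function of $\mathring\pi$ under the true kernel $P$ and the mean loss $\mu$. Let $G=\mu+PV-V$ be its advantage function. Letting $\tau\to\infty$ in Assumption 5.1 gives $\mu_e\in[0,1]$. Hence $0\le V\le H$ and $|G|\le H$, and $G$ vanishes outside $\mathcal D$. By (2), the regret of the episode is $\langle q,G\rangle$.

Applying (2) to $\hat P$ instead gives $\langle x,G\rangle=\langle x-x^\circ,G\rangle=\langle x-x^\circ,\mu+(P-\hat P)V\rangle$. Therefore
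$$\langle q,G\rangle=\langle x-x^\circ,\mathbb E_t\hat\ell\rangle+\langle x-x^\circ,w\rangle+\langle q-x,G\rangle,\qquad w=\mu+(P-\hat P)V-\mathbb E_t\hat\ell.\tag{6}$$
The last term involves only deviations. In a good episode $w\ge0$, so the middle term is at most $\langle z,w\rangle$, and $z$ has mass at most $Hm$. Lemma 5.4 and Cauchy–Schwarz then give the following.

**Lemma 5.5.** In a good episode,
$$\langle q,G\rangle\le\langle x-x^\circ,\mathbb E_t\hat\ell\rangle+2\langle z,b\rangle+\mathcal O\big(\sqrt{H^3SA\,m\varepsilon}+H^2\varepsilon\big).$$

Appendix B proves these lemmas and Theorem 5.2.

*Remark 5.6 (Why We Keep the Weight $z$).* Chen et al. (2026, Appendix C.7) bound the unweighted sum $\mathbb E\sum_{t,e}|u_{t,e}-q_{t,e}|$ by a sum over deviations plus $\mathcal O(\mathrm{poly}(H,S,A)\log^2\iota)$. That estimate fails as written. Take $A=1$, $H=2$ and two equally likely states in the second layer. There are no deviations, yet the confidence widths are at least of order $t^{-1/2}$, so the sum is $\Omega(\sqrt T)$. Keeping $z$ supplies the factor $\sqrt m$ in Lemma 5.5. Their theorem is unaffected, as Theorem 5.2 shows.

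## 6 Conclusion

Both BoBW guarantees for HTMDPs follow from two elementary facts. Deviations control every coordinate of the occupancy polytope, and kernels in a valid confidence set induce occupancies that are close in Hellinger distance. Assumption 5.1 is used to make the bias $w$ nonnegative. Our argument does not decide whether `HT-FTRL-UOB` needs it.

## Appendix A. Proof of the BoBW Guarantee for Known Transition

### A.1 Proof of Lemma 4.3

Let $V$ be the value function of $\mathring\pi$ under $P'$ for the loss $\mathbb 1_{\mathcal U}$. By (2),
$$\langle x-y,\mathbb 1_{\mathcal U}\rangle=\langle x-y,\ \mathbb 1_{\mathcal U}+P'V-V\rangle.$$
Both $\mathbb 1_{\mathcal U}+P'V$ and $V$ are probabilities of visiting $\mathcal U$. Their difference therefore lies in $[-1,1]$, and it vanishes outside $\mathcal D$. This proves the inequality.

For the last claim, take $y=x^\circ$, let $\mathcal U$ consist of the pairs in a layer with $x_e>x_e^\circ$, and sum over layers. ∎

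### A.2 Proof of Lemma 4.4

We first prove the usual scalar inequality. For numbers $x>0$, $y\ge0$ and $0\le\theta\le\kappa x^{p-1}$,
$$\theta|x-y|\le d(y,x)+\theta^2x^{2-p}/\kappa.\tag{7}$$
By homogeneity take $x=1$, and write $r=|y-1|$ and $\theta=\kappa\zeta$ with $\zeta\in[0,1]$. As functions of $y$, both $d(y,1)$ and $\kappa r^2/(1+r)$ vanish at $1$ together with their first derivatives. Their second derivatives satisfy $2\kappa y^{p-2}\ge2\kappa(1+r)^{-3}$. Hence $d(y,1)\ge\kappa r^2/(1+r)$, and (7) follows from
$$\frac{r^2}{1+r}+\zeta^2-\zeta r=\frac{\zeta^3+(1-\zeta)(\zeta^2-\zeta r+r^2)}{1+r}\ge0.$$

If $x_e\le m$, the lemma is immediate from (7). Otherwise $x_f\le m<x_e$ for every $f\in\mathcal D$, so $\theta\le\kappa x_f^{p-1}$. Lemma 4.3 and (7) give
$$\theta|x_e-y_e|\le\sum_{f\in\mathcal D}\theta|x_f-y_f|\le D_\Phi(y,x)+\frac{\theta^2}\kappa\sum_{f\in\mathcal D}x_f^{2-p}\le D_\Phi(y,x)+\frac{\theta^2}\kappa m^{2-p}.\qquad∎$$

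### A.3 Proof of Lemma 4.5

**Regret Decomposition.** We include the standard FTRL argument. Set $\eta_0^{-1}=0$ and, in this proof only, $x_{K+1}=x^\circ$. Define
$$F_k(x)=\Big\langle x-x^\circ,\sum_{j<k}\hat\ell_j\Big\rangle-\frac{\Phi(x)-\Phi(x^\circ)}{\eta_k},\qquad\mathrm{pen}_k=(\eta_k^{-1}-\eta_{k-1}^{-1})\big(\Phi(x_k)-\Phi(x^\circ)\big).$$
For $k\le K$, optimality of $x_k$ gives $F_k(x_{k+1})\ge F_k(x_k)+D_\Phi(x_{k+1},x_k)/\eta_k$. Equivalently,
$$F_{k+1}(x_{k+1})+\mathrm{pen}_{k+1}\ge F_k(x_k)+D_\Phi(x_{k+1},x_k)/\eta_k+\langle x_{k+1}-x^\circ,\hat\ell_k\rangle.$$
Sum over $k$, using $F_1(x_1)=-\mathrm{pen}_1$ and $F_{K+1}(x_{K+1})=\mathrm{pen}_{K+1}=0$:
$$\sum_{k\le K}\langle x_k-x^\circ,\hat\ell_k\rangle\le\sum_{k\le K}\Big[\mathrm{pen}_k+\langle x_k-x_{k+1},\hat\ell_k\rangle-\frac{D_\Phi(x_{k+1},x_k)}{\eta_k}\Big].\tag{8}$$

**Penalty Term.** We have $k^p-(k-1)^p\le k^{p-1}$ and, by subadditivity, $\Phi(x_k)-\Phi(x^\circ)\le\Phi(z_k)$. Thus $\mathrm{pen}_k\le k^{p-1}\Phi(z_k)/\beta$.

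**Stability Term.** Drop the index $k$ and write $y=x_{k+1}$. By (3), $\theta_e=2H\eta|g_e|\le2H\beta Cx_e^{p-1}\le\kappa x_e^{p-1}$. Apply Lemma 4.4 to each of the at most $H$ nonzero entries of $g$, add, and divide by $2H\eta$:
$$\langle x-y,g\rangle\le\frac{D_\Phi(y,x)}{2\eta}+\frac H{\gamma k^p}\sum_eg_e^2\bar x_e^{\,2-p}.$$
Here we used $2\eta/\kappa\le1/(\gamma k^p)$. Next apply (7) to every coordinate with $\theta_e=2\eta b_e\le\kappa x_e^{p-1}/k$:
$$\langle x-y,-b\rangle\le\frac{D_\Phi(y,x)}{2\eta}+\frac{\langle x,b\rangle}k .$$
By (1), $\langle x,b\rangle/k=\gamma k^{p-2}\Phi(x)\le\gamma k^{p-2}H^p(SA)^{1-p}$, and these terms sum to at most $J$. Finally, the terms $\langle x_k-x_{k+1},-c\rangle$ telescope to $\langle x^\circ-x_1,c\rangle\le H\|c\|_\infty$. Substituting into (8) proves (a).

**Taking Expectations.** The hypothesis of (b) gives $\mathbb E_kg_e^2\le C\gamma k^{2p-1}x_e^{2p-2}\le C\gamma k^{2p-1}\bar x_e^{\,2p-2}$. (If $m=0$, the second term of $\xi_k$ is zero.) So that term has conditional mean at most
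$$HCk^{p-1}\sum_e\bar x_e^{\,p}\le\gamma k^{p-1}m^p\le\gamma k^{p-1}\Phi(z),$$
by (3), (1) and the fact that $z=x$ on $\mathcal D$. Since $z\le x$, we also have $\langle z,b\rangle\le\gamma k^{p-1}\Phi(z)$. As $3\gamma\le1/\beta$, the left side of (b) is at most $2k^{p-1}\Phi(z)/\beta$.

Only $S$ pairs lie outside $\mathcal D$, so (1) and Lemma 4.3 give
$$\Phi(z)\le\sum_{f\in\mathcal D}x_f^p+S^{1-p}(Hm)^p\le(1+H^pS^{1-p})\sum_{f\in\mathcal D}x_f^p.$$
This proves (b). ∎

### A.4 Proof of Theorem 4.1

Let $\bar\mu_e=\mathbb E_{\nu_{t,e}}\big[\ell\,\mathbb 1[|\ell|\le\tau_e]\big]$. The moment condition gives
$$|\mu_e-\bar\mu_e|\le\tau_e^{1-\alpha}=b_e,\qquad\mathbb E_{\nu_{t,e}}\big[\ell^2\,\mathbb 1[|\ell|\le\tau_e]\big]\le\tau_e^{2-\alpha}.\tag{9}$$
Here $x_t=q_t$, so Lemma 4.5(b) applies and $\mathbb E_t\hat\ell=\bar\mu-b$. Thus $0\le\mu-\mathbb E_t\hat\ell\le2b$, and
$$\langle x-x^\circ,\mu\rangle\le\langle x-x^\circ,\mathbb E_t\hat\ell\rangle+2\langle z,b\rangle.$$
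Sum over $t$ and apply Lemma 4.5 with $c=0$:
$$\mathrm{Reg}_T\le M\,\mathbb E\sum_tt^{p-1}\sum_{f\in\mathcal D}x_{t,f}^p+J.$$
Part 1 follows from $\Phi(x_t)\le H^p(SA)^{1-p}$ and $\sum_tt^{p-1}\le\alpha T^p$. For Part 2, Hölder's inequality gives $\mathbb E\sum_tt^{p-1}x_{t,f}^p\le L^{1-p}N_f^p$, and Lemma 3.2 applies. ∎

## Appendix B. Proof of the BoBW Guarantee for Unknown Transition

### B.1 Confidence Sets and Epochs

The following facts are standard (cf. Jin et al., 2020).

**Lemma B.1.** Let $T\ge2$.

(i) With probability at least $1-1/T$, all episodes are good.

(ii) There are $\mathcal O(SAL)$ epochs.

(iii) $\mathcal E:=\mathbb E\sum_t\varepsilon_t\le128S^2AL\log\iota$.

*Proof.* (i) We use the Chernoff bound (Hoeffding, 1963, Theorem 1): the mean $\hat v$ of $n$ independent Bernoulli($v$) variables satisfies $\Pr[n\,\mathrm{kl}(\hat v,v)>y]\le2\exp(-y)$. Taylor's theorem gives $\mathrm{kl}(\hat v,v)\ge(\hat v-v)^2/(2\max\{\hat v,v\})$.

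Put $\lambda=\log\iota/n$. Except with probability $2\iota^{-2}$, we then have $|\hat v-v|\le2\sqrt{\lambda\max\{\hat v,v\}}$. This implies $\sqrt v\le\sqrt{\hat v}+2\sqrt\lambda$, and hence $|\hat v-v|\le2\sqrt{\hat v\lambda}+4\lambda$.

Successive transitions out of a pair are independent draws from $P(\cdot|e)$. A union bound over the at most $S^2AT$ triples $(e,s',n)$ gives failure probability at most $2T^{-7}$. Unvisited pairs have $B(e,s')=1$.

(ii) Each pair can end an epoch at most $1+\log_2T$ times.

(iii) The $j$-th visit to $e$ occurs in an epoch with $j\le2\max\{1,n_e\}$. So $\mathbb E\sum_tq_{t,e}\lambda_{t,e}\le\sum_{j\le T}2\log\iota/j\le2L\log\iota$. ∎

### B.2 Proof of Lemma 5.4

Fix an entry $(e,s')$ and put $r=|\sqrt{P'}-\sqrt{\hat P}|$. Then
$$r\max\{r,\sqrt{\hat P}\}\le|P'-\hat P|\le2\sqrt{\hat P\lambda_e}+\tfrac{14}3\lambda_e.$$
If $r>0$, this gives $r\le2\sqrt{\lambda_e}+14\lambda_e/(3r)$, which forces $r\le4\sqrt{\lambda_e}$. The same holds for $P\in\mathcal P$, so $|\sqrt{P'}-\sqrt P|\le8\sqrt{\lambda_e}$.

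Let $\mathsf H(v,v')=\|\sqrt v-\sqrt{v'}\|_2$. Passing to marginals cannot increase $\mathsf H$, because $(\sqrt{\sum v_i}-\sqrt{\sum v_i'})^2\le\sum(\sqrt{v_i}-\sqrt{v_i'})^2$.

Let $q_h$ and $q_h'$ be the laws of the pair at layer $h$ under $P$ and $P'$. Write $q_hP$ for the induced law of the next state. The policy is the same under both kernels, so
$$\begin{aligned}\mathsf H(q_{h+1},q'_{h+1})=\mathsf H(q_hP,q_h'P')&\le\mathsf H(q_hP,q_hP')+\mathsf H(q_hP',q_h'P')\\&\le8\Big(|\mathcal S_{h+1}|\sum_{e\in\mathcal S_h\times\mathcal A}q_e\lambda_e\Big)^{1/2}+\mathsf H(q_h,q_h').\end{aligned}$$
The second line compares the joint laws of the pair and the next state. Since $q_1=q_1'$, summing over layers and applying Cauchy–Schwarz gives $\mathsf H(q_h,q_h')^2\le\varepsilon$. ∎

### B.3 Proof of Lemma 5.5

Both $\hat P$ and $P$ lie in $\mathcal P$, so $u\ge x$ and $u\ge q$. Since $\mathbb E_tg_e=(q_e/u_e)\bar\mu_e$, the vector $w$ in (6) is
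$$w=(\mu-\bar\mu+b)+(1-q/u)\,\bar\mu+\big(HB+(P-\hat P)V\big).$$
We have $|\mu-\bar\mu|\le b$ by (9), and $\bar\mu_e\in[0,1]$ by Assumption 5.1. Also $|(P-\hat P)V|\le HB$, because $0\le V\le H$ and the total variation distance between the rows at $e$ is at most $B_e$. Hence $0\le w\le2b+(1-q/u)+2HB$, and
$$\langle x-x^\circ,w\rangle\le2\langle z,b\rangle+\langle z,1-q/u\rangle+2H\langle z,B\rangle.$$
Put $r_e=(\sqrt{x_e}-\sqrt{q_e})^2$. Lemma 5.4, applied to $\hat P$ and to the kernel attaining $u_e$, gives
$$\sum_er_e\le H\varepsilon,\qquad x_e\le2q_e+2r_e,\qquad\sqrt{u_e}-\sqrt{q_e}\le\sqrt\varepsilon.\tag{10}$$
Three terms remain. Each is bounded by Cauchy–Schwarz, using $\|z\|_1\le Hm$ and $z\le x\le u$.

**Importance Weights.**
$$\langle z,1-q/u\rangle\le2\sum_ez_e\frac{\sqrt{u_e}-\sqrt{q_e}}{\sqrt{u_e}}\le2\sum_e\sqrt{z_e\varepsilon}\le2\sqrt{HSA\,m\varepsilon}.$$

**Transition Bonus.** We have $B_e\le\min\{1,2\sqrt{S\lambda_e}+\frac{14}3S\lambda_e\}\le8\sqrt{S\lambda_e}$, so $\sum_eq_eB_e^2\le\varepsilon$. By (10) and $B_e\le1$, it follows that $\sum_ex_eB_e^2\le4H\varepsilon$. Thus
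$$2H\langle z,B\rangle\le2H\sqrt{Hm\cdot4H\varepsilon}=4H^2\sqrt{m\varepsilon}.$$

**Occupancy Difference.** Since $|q_f-x_f|\le2\sqrt{x_fr_f}+r_f$,
$$\langle q-x,G\rangle\le H\sum_{f\in\mathcal D}|q_f-x_f|\le2H\sqrt{Hm\varepsilon}+H^2\varepsilon.$$

Insert these bounds into (6) and use $H\le S$. ∎

### B.4 Proof of Theorem 5.2

Let $N=\sum_{f\in\mathcal D}N_f$, so $N\le HT$. We always have $\mathrm{Reg}_T=\mathbb E\sum_t\langle q_t,G_t\rangle\le HN$. If $HN\le Z$, this is at most $(HN)^pZ^{1-p}$, and (5) follows from (1).

Assume from now on that $Z<HN$. Then $T>S^3A^2\ge HSA$, so $T\ge2$ and $\log\iota\le5L$. By (4) and Lemma B.1(iii),
$$M(SAL^2)^{1-p}\lesssim H^pZ^{1-p},\qquad H^2SA\,\mathcal E\lesssim Z,\qquad SAL(J+H^2)\lesssim Z.\tag{11}$$

**Summing over Good Epochs.** Each episode has regret at most $H$. By Lemma B.1(i), episodes that are not good therefore contribute at most $H$ in total.

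Let $\chi_t$ indicate that episode $t$ is good, and let $k_t$ be its index within its epoch. The indicator is constant on each epoch and determined before the epoch begins. We may thus apply the pathwise Lemma 4.5(a), with $c=HB$, to the good epochs alone and then take expectations. Lemma 4.5(b) applies in good episodes by (9), since $q_e/u_e^2\le1/x_e$. With Lemma 5.5 and Lemma B.1(ii), we obtain
$$\mathrm{Reg}_T\lesssim\mathbb E\sum_t\chi_t\Big[Mk_t^{p-1}\sum_{f\in\mathcal D}x_{t,f}^p+\sqrt{H^3SA\,m_t\varepsilon_t}+H^2\varepsilon_t\Big]+SAL(J+H^2).$$
Put $\hat N_f=\mathbb E\sum_t\chi_tx_{t,f}$ and $\hat N=\sum_{f\in\mathcal D}\hat N_f$. Since $\sum_t1/k_t\lesssim SAL^2$, Hölder's inequality and (11) give
$$\mathrm{Reg}_T\lesssim H^pZ^{1-p}\sum_{f\in\mathcal D}\hat N_f^p+\sqrt{H\hat NZ}+Z.\tag{12}$$

**From Empirical to True Counts.** By (10), $\hat N_f\le2N_f+2\varrho_f$, where $\varrho_f=\mathbb E\sum_t\chi_tr_{t,f}$ and $\sum_f\varrho_f\le H\mathcal E$. By (11), $SA\cdot H\mathcal E\lesssim Z/H<N$. Hence $\hat N\lesssim N$. Using (1) and $1-p\le p$, we also get
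$$\sum_f\varrho_f^p\le(SA\cdot H\mathcal E)^p\lesssim N^p\le\sum_fN_f^p.$$
So (12) holds with $N_f$ and $N$ in place of $\hat N_f$ and $\hat N$. Finally, $Z<HN$ and $p\ge1/2$ imply
$$Z\le\sqrt{HNZ}\le(HN)^pZ^{1-p}\le H^pZ^{1-p}\sum_fN_f^p.$$
This proves (5).

**The Two Regimes.** Part 1 follows from (5) and $\sum_fN_f^p\le(SA)^{1-p}(HT)^p$. Part 2 follows from (5) and Lemma 3.2 with $U=0$. ∎
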